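# The Effective Size of Deep Sparse Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascading Indian buffet process (CIBP) is a prior on belief networks of unbounded depth. We ask how much of a deep network drawn from this prior can be seen in $N$ observations. For a nonlinear Gaussian belief network conditioned to have at least $M$ hidden layers, we prove that the mutual information between the network and the data has order $L\log N$, uniformly in $M$ and $N$, where
$$L=\min\Big\{M,\ \sqrt{\log N/\log\log N}\Big\}.$$
The smallest network with polynomially bounded parameters that the data cannot distinguish from the true one has size of order $L$. The decay of influence with depth does not explain this, since pruning the network must retain $(\log N)^{1-o(1)}$ layers. For fully connected networks of width $k$, the same results hold with the exponent $1/2$ replaced by $k/(k+1)$.

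## 1 Introduction

A belief network with hidden layers describes a complicated distribution as a composition of simple random maps. Adams, Wallach and Ghahramani (2010) proposed to leave the number and widths of these layers unbounded and to let the data select the effective complexity of the model. They introduced the cascading Indian buffet process as a prior on the graph and showed that it produces finite networks. These networks can nevertheless be very deep. It is therefore natural to ask how large their effective complexity can be, for a given number $N$ of observations.

Two familiar ideas suggest an answer. In a regular parametric model, the data carry $\frac12\log N$ nats about each parameter (Clarke and Barron, 1990). In a noisy network, the influence of a layer decays geometrically with its depth (Maass and Sontag, 1999), so only $O(\log N)$ layers should matter. Together these ideas suggest that a network of depth $M$ behaves like a model with about $\min\{M,\log N\}$ parameters.

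We show that this estimate is too large and determine the correct order. We first prove that a deep cascade passes through single-unit layers with positive frequency, and that these layers confine the influence of everything above them to a space of small dimension. We then prove a matching lower bound by estimating a Jacobian determinant whose order grows with the depth. The two estimates determine, up to constant factors, both the information in the data and the size of the smallest network that explains them.

## 2 Deep Belief Networks

### 2.1 Nonlinear Gaussian units

A network $\Omega$ has layers $m=0,\dots,D$ of widths $K^{(m)}$, and we set $K^{(m)}=0$ for $m>D$. Layer $0$ is visible. The parents of a unit in layer $m$ lie in layer $m+1$. Following Frey (1997), unit $v$ computes
$$y_v=\gamma_v+\sum_{v'}W_{vv'}u_{v'},\qquad x_v=y_v+\nu_v^{-1/2}\xi_v,\qquad u_v=\sigma(x_v).$$
The sum runs over the parents of $v$, the $\xi_v$ are independent standard Gaussians, and $\sigma(x)=\tanh(x/2)$. Adams et al. use $-\sigma$, which only changes signs.

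The *size* $|\Omega|$ is the number of units plus the number of edges. We write $p_\Omega$ for the density of $x^{(0)}$. Observing $x^{(0)}$ is equivalent to observing $u^{(0)}$, and the *visible moments* are the expectations of monomials in $u^{(0)}$.

### 2.2 Priors on deep networks

In the CIBP, the edges into each layer are drawn from an Indian buffet process whose customers are the units of that layer. We need only two consequences. Every hidden unit has a child, and the widths form the Markov chain
$$K^{(m+1)}\mid K^{(m)}\sim\mathrm{Poisson}\big(\lambda(K^{(m)})\big),\qquad \lambda(K)=\alpha\sum_{i=1}^K\frac{\beta}{i+\beta-1}.$$

For $M\ge1$, let $\Pi_M$ be either of the following priors on graphs.

- **The deep cascade.** This is the CIBP with fixed $\alpha,\beta>0$ and $K^{(0)}\ge1$, conditioned on $D\ge M$. For this prior we set $k=1$.
- **The fully connected network.** Layers $0,\dots,M$ have a fixed width $k$, and adjacent layers are completely connected.

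Given the graph, all parameters are independent. The weights share one nondegenerate Gaussian prior, the biases share another, and the precisions $\nu_v$ share a gamma prior.

Positive constants $c,C$ may change from line to line. They may depend on the hyperparameters, $K^{(0)}$ and $k$, but never on $M$ or $N$. The same applies to the threshold implicit in "large $N$". In particular, $M$ may grow with $N$ at any rate.

## 3 Effective Size

Define
$$\ell_N=\left(\frac{\log N}{\log\log N}\right)^{k/(k+1)},\qquad L=\min\{M,\ell_N\}.$$

### 3.1 The information in the data

Draw $\Omega$ from $\Pi_M$, and then draw $N$ independent observations from $p_\Omega$. Let $I_{M,N}$ be the mutual information between $\Omega$ and the observations. It equals the expected gap between the true log likelihood and the log marginal likelihood, which is the Bayesian penalty for complexity. It also equals the cumulative Kullback–Leibler risk of the posterior predictive distribution.

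**Theorem 3.1.** *For all $M\ge1$ and all large $N$,*
$$cL\log N\le I_{M,N}\le CL\log N.$$

For a sufficiently deep cascade, the information thus has order
$$(\log N)^{3/2}(\log\log N)^{-1/2},$$
whatever the values of $\alpha$, $\beta$ and $K^{(0)}$. Parameter counting gives the right order $M\log N$ exactly when $\log N$ is at least of order $M^2\log M$.

### 3.2 The smallest equivalent network

Call a network *moderate* if it has $K^{(0)}$ visible units and all of $|W_{vv'}|$, $|\gamma_v|$, $\nu_v$ and $1/\nu_v$ are at most $N^3$. Its layered graph is otherwise arbitrary.

**Theorem 3.2.** *For each $\delta>0$ there are $c_\delta,C_\delta,N_\delta>0$ such that, for all $M\ge1$ and $N\ge N_\delta$, the following hold with $\Pi_M$-probability at least $1-\delta$.*

*(a) Some moderate network $\Omega'$ with $|\Omega'|\le C_\delta L$ satisfies $\|p_\Omega-p_{\Omega'}\|_1\le N^{-2}$.*

*(b) Every moderate network of size at most $c_\delta L$ differs from $\Omega$ by more than $N^{-1/3}$ in some visible moment of degree at most $\log N$.*

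This settles how much structure the data can certify. Consider a lower confidence bound on size or depth that is valid for all moderate networks. By (a), the laws of $N$ observations from $\Omega$ and $\Omega'$ are within $1/N$ in total variation. The bound therefore exceeds $C_\delta L$ with probability at most its error level plus $1/N$.

Conversely, take the least size of a moderate network that matches every empirical moment of degree at most $\log N$ to within $\frac12N^{-1/3}$. By Hoeffding's inequality, this is a lower confidence bound on size with error level tending to zero. By (b), it exceeds $c_\delta L$ with probability at least $1-\delta-o(1)$.

### 3.3 Comparison with pruning

The small network in Theorem 3.2 cannot be obtained by deleting the upper layers.

**Proposition 3.3.** *Fix $0<\epsilon<1$ and let $1\le j\le M$. With $\Pi_M$-probability at least $1-C_\epsilon/j$, deleting layers $j,j+1,\dots$ changes the mean of some visible unit by at least $\exp(-j^{1+\epsilon})$.*

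Layers as deep as $(\log N)^{1-o(1)}$ therefore have an effect that $N$ observations could detect. Their combined effect can nonetheless be reproduced with $O(\ell_N)$ units.

## 4 Where the Exponent Comes From

This section gives the intuition for the cascade. Complete proofs are in Appendices A–C.

### 4.1 Bottlenecks

Suppose a layer has one unit, whose incoming weights are small relative to its noise. The layer acts linearly on the distribution of its input, and its $i$th singular value is at most $e^{-ci\log i}$ for large $i$. After $n$ such layers, the $n$th singular value of the composite map is at most $e^{-cn^2\log n}$, whatever lies between them.

For $n$ of order $\ell_N$, this is smaller than $N^{-5}$. The visible distribution is then determined, to this accuracy, by the first $O(n)$ layers and $n$ further numbers.

### 4.2 New directions

For the lower bound, we choose one parameter in each of $j$ layers and show that these parameters move $j$ visible moments independently. The Jacobian determinant is an entire function of the weights, and its lowest-order Taylor coefficient factors over the layers. Each factor is the integral of a nonnegative function if we choose biases and weights alternately. This rests on the identities
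$$1/\sigma'(x)=1+\cosh x,\qquad \sigma(x)/\sigma'(x)=\sinh x.\tag{1}$$

We obtain the lower bound $e^{-Cj^3\log j}$ at one complex point, and transfer it to typical real parameters. The data locate the $j$ moments in a box of volume $N^{-cj}$, so they carry at least $cj\log N-Cj^3\log j$ nats. The best choice of $j$ again has order $\ell_N$.

## 5 Discussion

We have found the order of the effective size of a deep network drawn from the CIBP. The exponent is that of a chain of single units, however wide the typical layer is.

This work belongs to the study of Bayesian learning curves. Clarke and Barron (1990) treat regular models and Watanabe (2009) treats singular ones, with the model fixed as $N$ grows. Haussler and Opper (1997) relate mutual information to metric entropy, and we use the standard coding and testing arguments of that literature. For deep networks, Jeon, Zhu and Van Roy (2022) bound information by rate–distortion methods, and Fathollah Pour and Ashtiani (2022) bound covering numbers of noisy sigmoid networks. These upper bounds grow at least linearly with depth. Identifiability theorems for deep latent models, such as that of Gu and Dunson (2023), concern a fixed network whose visible distribution is known exactly.

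The closest earlier question is that of Dunlop et al. (2018). Following Duvenaud et al. (2014), they measure the effective depth of a deep Gaussian process by a mixing time. In our setting, geometric mixing and parameter counting lead to a depth-free bound of order $(\log N)^2$. Theorem 3.1 lowers that exponent and supplies the matching lower bound, which to our knowledge has no precedent for these networks.

Several tools are borrowed. Replacing a mixing distribution by a few atoms is a standard device for Gaussian mixtures (Ghosal and van der Vaart, 2001). The sign arguments in Lemma C.1 come from the theory of Chebyshev systems (Karlin and Studden, 1966). The one-variable estimate in Lemma C.3 is a version of Cartan's minimum modulus estimate (Levin, 1996).

Our results are asymptotic. The constants can be very large, because single-unit layers are rare when $\alpha$ is large. We have also fixed the hyperparameters, whereas Adams et al. give them layerwise priors. Finally, we have not shown that the edges in the first $c\ell_N$ layers can be recovered, or that the posterior on much deeper edges stays close to the prior. Both questions remain open.

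## Appendix A: Proof That Bottlenecks Recur

Call layer $m$ a *bottleneck* if $K^{(m)}\le k$ and each of its units satisfies $\sqrt{\nu_v}\sum_{v'}|W_{vv'}|\le1$. Under either prior, a nonempty bottleneck has exactly $k$ units.

Let $\mathcal F_m$ record the graph on layers $0,\dots,m$, together with the biases, precisions and incoming weights of layers $0,\dots,m-1$. For $n\ge1$, define the stopping time
$$T=\min\{m:\ K^{(m)}=0,\text{ or layers }0,\dots,m-1\text{ contain }n\text{ bottlenecks}\}.$$

**Lemma A.1.** *Under $\Pi_M$,*
$$\mathbb E\big[e^{K^{(m+1)}}\mid\mathcal F_m\big]\le\tfrac12e^{K^{(m)}}+C,\qquad \mathbb E\sum_{m\le T}e^{K^{(m)}}\le C\min\{M,n\}.$$
*In particular, $\sup_m\mathbb Ee^{K^{(m)}}\le C$.*

*Proof.* For the fully connected prior, widths are bounded, $T\le M+1$, and the layers are independently bottlenecks with probability at least $c$. The claims follow.

For the cascade, let $h_r(K)$ be the probability that the unconditioned chain started at $K$ is nonzero after $r$ steps. The function $\lambda$ is nondecreasing and subadditive. By induction, using the additivity of Poisson variables, so is $h_r$. Hence, for $K\ge1$,
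$$h_r(1)\le h_r(K)\le Kh_r(1),\qquad (1-e^{-\alpha})h_r(1)\le h_{r+1}(K)\le\lambda(K)h_r(1).$$

At a step $m<M$, conditioning multiplies the probability of a transition $K\to K'$ by $h_r(K')/h_{r+1}(K)$, where $r=M-m-1$. For $K'\ge1$, this factor lies between $1/\lambda(K)$ and $CK'$. Steps $m\ge M$ are unchanged. In both cases,
$$\mathbb E\big[e^{K^{(m+1)}}\mid\mathcal F_m\big]\le Ce^{C\lambda(K^{(m)})},\qquad \mathbb P\big(K^{(m+1)}\le1\mid\mathcal F_m\big)\ge e^{-\lambda(K^{(m)})}.$$
Since $\lambda$ grows logarithmically, the first claim follows.

For a suitable constant $K_*$, the drift of $e^{K^{(m)}}$ is therefore at most $-\frac14e^{K^{(m)}}+C\mathbf 1\{K^{(m)}\le K_*\}$. Summing up to $T$ gives
$$\mathbb E\sum_{m\le T}e^{K^{(m)}}\le C+C\,\mathbb EV,\qquad V=\#\{m<T:K^{(m)}\le K_*\}.$$

At each time $m$ counted by $V$, layer $m+1$ is a bottleneck with conditional probability at least $c$. Indeed, with probability at least $c$ it has at most one unit, that unit has a bounded number of parents, and its weights and precision are small enough. Layers $1,\dots,T$ contain at most $n+1$ bottlenecks, so $\mathbb EV\le(n+1)/c$.

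If also $m\ge M$, then layer $m+1$ is empty with conditional probability at least $c$. This happens for at most one $m<T$, so $\mathbb EV\le M+1/c$. ∎

## Appendix B: Proof of the Upper Bounds

For two networks on the same graph, changing one conditional Gaussian at a time gives
$$\|p_\Omega-p_{\Omega'}\|_1\le\sum_v\Big[\sqrt{\nu_v}\Big(|\gamma_v-\gamma'_v|+\sum_{v'}|W_{vv'}-W'_{vv'}|\Big)+\Big|\log\frac{\nu_v}{\nu'_v}\Big|\Big].\tag{2}$$

### B.1 A low-rank approximation

Suppose that layers $0,\dots,m$ are nonempty and contain at least $n$ bottlenecks, one of which is layer $m$. The activation $y^{(m)}$ lies in the box
$$\mathcal B=\prod_v\big[\gamma_v-\nu_v^{-1/2},\ \gamma_v+\nu_v^{-1/2}\big],$$
where $v$ runs over layer $m$. Let $\mathcal A\mu$ be the visible density that results when $y^{(m)}$ has law $\mu$.

**Lemma B.1.** *For $n\ge C$, there are continuous functions $f_1,\dots,f_n$ on $\mathcal B$ and functions $g_1,\dots,g_n\in L^1$ such that every probability measure $\mu$ on $\mathcal B$ satisfies*
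$$\Big\|\mathcal A\mu-\sum_{i=1}^n\mu(f_i)g_i\Big\|_1\le\exp\{-cn^{1+1/k}\log n\}.$$

*Proof.* At a bottleneck, put $t_v=\sqrt{\nu_v}(y_v-\gamma_v)\in[-1,1]$ and $z_v=\sqrt{\nu_v}(x_v-\gamma_v)$. Let $\phi$ be the standard Gaussian density on $\mathbb R^k$, and let $H_\eta$ be its orthonormal Hermite polynomials, indexed by multi-indices $\eta$. The density of $z$ given $t$ is
$$\phi(z-t)=\sum_\eta\frac{t^\eta}{\sqrt{\eta!}}H_\eta(z)\phi(z).$$
On signed measures, this kernel factors through $\ell^2$ as $S\Lambda R$, where
$$(R\mu)_\eta=(\eta!)^{-1/4}\mu(t^\eta),\qquad \Lambda=\operatorname{diag}\big((\eta!)^{-1/4}\big),\qquad Sw=\sum_\eta w_\eta H_\eta\phi.$$
We have $\|R\|\le2^k$, since $\sum_{i\ge0}(i!)^{-1/2}<4$. Cauchy–Schwarz gives $\|S\|_{\ell^2\to L^1}\le1$.

The Markov kernels between bottlenecks do not increase the total variation norm. Thus
$$\mathcal A=S'GR,\qquad G=\Lambda B_1\Lambda\cdots B_{n-1}\Lambda,$$
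where $\|S'\|\le1$ and the $B_i$ are operators on $\ell^2$ of norm at most $2^k$.

Horn's (1950) inequality states that singular values satisfy $\prod_{i\le n}s_i(AB)\le\prod_{i\le n}s_i(A)s_i(B)$. Put $q=\lfloor(n/2)^{1/k}\rfloor$. Among any $n$ distinct multi-indices, at least half have an entry of size at least $q$. Hence $\prod_{i\le n}s_i(\Lambda)\le(q!)^{-n/8}$, and
$$s_n(G)\le\Big(\prod_{i\le n}s_i(G)\Big)^{1/n}\le2^{kn}(q!)^{-n/8}.$$
Truncating the singular value decomposition of $G$ at rank $n$ proves the lemma. ∎

For the rest of this appendix, take $n=\lceil C\ell_N\rceil$, with $C$ large enough that the error in Lemma B.1 is at most $N^{-5}$. Define $T$ using this $n$. If $K^{(T)}>0$, then $n\le T$ and the lemma applies with $m=T-1$.

### B.2 The upper bound in Theorem 3.1

In layers $0,\dots,T-1$, round the biases and incoming weights toward zero, and the log precisions down, to multiples of $N^{-6}$. Call the resulting network $\Omega'$. Rounding preserves bottlenecks. By (2) and Lemma A.1,
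$$\mathbb E\|p_\Omega-p_{\Omega'}\|_1\le CLN^{-6}.$$

Encode each layer $m<T$ by the value $K^{(m+1)}$ in unary, the binary matrix of its incoming edges, its rounded parameters, and a stop bit. Use a prefix code of length $O(\log(2+|i|))$ for an integer $i$. Given $\mathcal F_m$, this record has expected length at most $Ce^{K^{(m)}}\log N$. The total expected length is therefore at most $CL\log N$.

If $K^{(T)}=0$, the code determines $p_{\Omega'}$. Otherwise, by Lemma B.1, it determines a subspace of $L^1$ of dimension at most $n$ that comes within $N^{-5}$ of $p_{\Omega'}$. The ball of radius two in this subspace has an $N^{-5}$-net with at most $(CN^5)^n$ points. Append the index of a net point nearest to $p_{\Omega'}$. This costs at most $Cn\log N\le CT\log N$.

We have constructed a discrete function $\Xi$ of $\Omega$ with entropy $H(\Xi)\le CL\log N$. Choosing one density $p_{\Omega'}$ for each value of $\Xi$ gives densities $p_\Xi$ with $\mathbb E\|p_\Omega-p_\Xi\|_1\le CN^{-5}$.

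Let $g$ be the product of standard Laplace densities, and put $q_\Xi=(1-N^{-5})p_\Xi+N^{-5}g$. The chain rule gives
$$I_{M,N}\le H(\Xi)+N\,\mathbb E\,\mathrm{KL}(p_\Omega\|q_\Xi).$$
For any two densities, $\mathrm{KL}(p\|q)\le\|p-q\|_1+\int(p-q)_+\log_+(p/q)$. Since $(p-q)_+\le p$, Cauchy–Schwarz yields
$$\mathbb E\,\mathrm{KL}(p_\Omega\|q_\Xi)\le CN^{-5}+CN^{-5/2}\Big(\mathbb E\log_+^2\frac{N^5p_\Omega(x^{(0)})}{g(x^{(0)})}\Big)^{1/2}\le CN^{-5/2}\log N.$$
The last step uses $p_\Omega\le\prod_{v\text{ visible}}\sqrt{\nu_v}$ and $\mathbb E\|x^{(0)}\|^2\le C$. Thus $I_{M,N}\le CL\log N$. ∎

### B.3 Theorem 3.2(a)

By Lemma A.1 and Markov's inequality, layers $0,\dots,T$ have size at most $C_\delta L$ with probability at least $1-\delta/4$. In layers $m<T$, the expected number of weights, biases, precisions and inverse precisions exceeding $N$ in absolute value is at most $CLN^{-c}$. So with probability at least $1-\delta/2$, the size bound holds and there are no such parameters. We work on this event.

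If $K^{(T)}=0$, take $\Omega'=\Omega$. Otherwise let $\mu$ be the law of $y^{(T-1)}$. By Carathéodory's theorem, there is a probability measure $\mu'$ on points $z_0,\dots,z_n\in\mathcal B$ with $\mu'(f_i)=\mu(f_i)$ for all $i$. Hence $\|\mathcal A\mu-\mathcal A\mu'\|_1\le2N^{-5}$.

Replace everything above layer $T-1$ by two layers. The upper one is a single unit $u_*$ with bias zero and precision one. Choose thresholds $t_1\le\dots\le t_n$ in $[-1,1]$ that cut the law of $u_*$ into the masses of $\mu'$. The lower layer has units $u_1,\dots,u_n$ with activations $N^3(u_*-t_i)$ and precision one. Finally, set
$$y^{(T-1)}=z_0+\sum_{i=1}^n(z_i-z_{i-1})\frac{1+u_i}{2}.$$

If each $u_i$ were $\operatorname{sgn}(u_*-t_i)$, this activation would have law $\mu'$. Since $u_*$ has a bounded density, $\mathbb E|u_i-\operatorname{sgn}(u_*-t_i)|\le CN^{-3}$. The $z_i$ differ by at most two noise standard deviations in each coordinate. The new visible density is therefore within $CnN^{-3}$ of $\mathcal A\mu'$, and so within $N^{-2}$ of $p_\Omega$.

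The new network is moderate. Its size is at most $C_\delta L$, because $n\le T$. ∎

## Appendix C: Proof of the Lower Bounds

Fix the graph and the precisions. An expectation is an integral over real $x$ against a product of Gaussian densities, whose means are affine in the weights and biases. It therefore extends to an entire function of those parameters. A Gaussian density with precision $\nu$ and complex mean $y$ has $L^1$ norm $e^{\nu(\operatorname{Im}y)^2/2}$. Thus, if $|f|\le1$,
$$|\mathbb Ef(u^{(0)})|\le\exp\Big\{\frac12\sum_v\nu_v\Big(|\operatorname{Im}\gamma_v|+\sum_{v'}|\operatorname{Im}W_{vv'}|\Big)^2\Big\}.\tag{3}$$
For a unit or a layer, let $(Qf)(y)$ be the expectation of $f(u)$ when its activation is $y$. For polynomial $f$, this is an entire function of $y$.

### C.1 A single unit

Put $\chi_n(u)=1$ for odd $n$ and $\chi_n(u)=u$ for even $n$. Constants below may depend on a constant $C_0$, which is fixed in Section C.3.

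**Lemma C.1.** *Let $j\ge2$, and consider a unit with precision $\nu\in[j^{-C_0},j]$. For $1\le n\le j$, there is a monic polynomial $P_n$ of degree $n$ such that*
$$QP_n(y)=d_ny^n+O(y^{n+1}),\qquad d_n\ge j^{-Cn},\qquad \kappa_n:=Q[\chi_nP_n'](0)\ge j^{-Cn}.$$

*Proof.* Let $x\sim\mathcal N(0,1/\nu)$ and $u=\sigma(x)$. For $r\le j$ and real $z_1,\dots,z_r$, we claim that
$$\mathbb E\Big[\sigma'(x)\prod_{i\le r}(u-\sigma(z_i))(x-z_i)\Big]\ge j^{-C(r+1)}.\tag{4}$$
Each factor of the product is at least $(u-\sigma(z_i))^2$. For $0\le x\le j^{-1/2}$, we have $\sigma'(x)\ge c$, and $u$ has density at least $j^{-C}$. Half of the corresponding interval of values of $u$ is at distance at least $cj^{-3/2}$ from every $\sigma(z_i)$. This proves (4).

Choose a nonzero real polynomial $P_n$ of degree at most $n$ with $\mathbb E[P_n(u)x^i]=0$ for $0\le i<n$. Then $P_n\circ\sigma$ changes sign at least $n$ times. Otherwise some polynomial in $x$ of degree less than $n$ would have the same signs, contradicting orthogonality. We may therefore normalize $P_n(u)=\prod_{i\le n}(u-\sigma(z_i))$, with distinct real $z_i$.

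Differentiating the Gaussian density shows that $(QP_n)^{(i)}(0)=0$ for $i<n$, and that
$$d_n=\frac{\nu^n}{n!}\mathbb E[P_n(u)x^n]=\frac{\nu^n}{n!}\mathbb E\prod_{i\le n}(u-\sigma(z_i))(x-z_i).$$
Since $\sigma'\le1$, inequality (4) gives the bound on $d_n$.

By Rolle's theorem,
$$h(x):=(P_n\circ\sigma)'(x)=n\sigma'(x)\prod_{i<n}(u-\sigma(z_i'))$$
for distinct real $z_i'$. Integration by parts gives $\mathbb E[h(x)x^i]=0$ for $0\le i\le n-2$.

Now $\kappa_n=\mathbb E[h(x)\psi(x)]$, where $\psi=\chi_n(\sigma)/\sigma'$. By (1), $\psi^{(n-1)}\ge1$ everywhere. Subtract from $\psi$ its interpolating polynomial at the $n-1$ points $z_i'$, taken to be zero if $n=1$. This does not change $\kappa_n$. The remainder is $\prod_{i<n}(x-z_i')$ times a factor that is at least $1/(n-1)!$. Another application of (4) gives the bound on $\kappa_n$. ∎

### C.2 A Jacobian at one complex point

**Lemma C.2.** *Consider a fully connected network with $j+1$ layers of width $k$, where $j\ge2$, and precisions in $[j^{-C_0},j]$. There are distinct weights or biases $t_1,\dots,t_j$ and monomials $f_1,\dots,f_j$ of degree at most $j$ such that*
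$$\Big|\det\big(\partial_{t_i}\mathbb Ef_l(u^{(0)})\big)_{i,l\le j}\Big|\ge\exp\{-Cj^{2+1/k}\log j\}$$
*at some point where all weights and biases are complex numbers of modulus at most one.*

*Proof.* In this proof we number the layers from the top, writing $y_r,u_r$ for $r=0,\dots,j$. Thus $u_j$ is visible.

*Notation.* Let $\pi_\eta g$ be the coefficient of $y^\eta$ in an entire function $g$ on $\mathbb C^k$. For a set $S$ of nonzero multi-indices, let $\pi_S$ be the wedge product of the $\pi_\eta$ with $\eta\in S$, in a fixed order of increasing degree. It acts on a tuple of functions by $\pi_S(g)=\det(\pi_\eta g_l)$. We take the $\pi_S$ to be orthonormal.

Call a set of $r$ nonzero multi-indices *minimal* if its total degree has the least possible value, $q_r$. Such a set contains all nonzero multi-indices of degree less than some $n(r)$, and a proper, possibly empty, subset of those of degree $n(r)$. For $r\le j$ we have $n(r)\le\min\{r+1,Cj^{1/k}\}$. Call an $r$-form minimal if it is a combination of the $\pi_S$ over minimal sets.

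For a given layer, put $P_\eta=\prod_aP_{\eta_a}$ and $d_\eta=\prod_ad_{\eta_a}$. The $a$th factors come from Lemma C.1 for its $a$th unit, with $P_0=d_0=1$. Independence of the noises gives
$$QP_\eta=d_\eta y^\eta+\text{terms of higher degree},\qquad d_\eta\ge j^{-C|\eta|}.\tag{5}$$

*The induction.* Let $e_1$ be the first coordinate vector. Set $y_0=0$ and
$$y_r=G_r\big(\varepsilon_ru_{r-1}+\tau_r\,\chi_{n(r-1)}(u_{r-1,1})\,e_1\big).$$
Here $\varepsilon_r,\tau_r$ are scalars, and $G_r$ is a matrix to be chosen, with entries of modulus at most one. For entire functions $g=(g_1,\dots,g_r)$, define
$$\Delta_r(g)=\det\big(\partial_{\tau_i}\mathbb Eg_l(y_r)\big)_{i,l\le r}\Big|_{\tau=0}.$$
We choose the matrices so that, for all $g$,
$$\Delta_r(g)=\Big(\prod_{i\le r}\varepsilon_i^{q_i-1}\Big)\big(\omega_r(g)+O(|\varepsilon|)\big),\tag{6}$$
where the error is an entire function vanishing at $\varepsilon=0$, and $\omega_r$ is a minimal form with
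$$\|\omega_r\wedge\pi_{n(r)e_1}\|\ge\exp\{-Crj^{1+1/k}\log j\}.\tag{7}$$
For $r=0$, take $\omega_0=1$.

*Adding a direction.* Assume (6) and (7) for $r-1$. Write $n=n(r-1)$ and $\omega_{r-1}=\sum_Sw_S\pi_S$. Let $Q$ and $P_\eta$ refer to layer $r-1$, and define $\kappa(f)=Q[\chi_n\partial_1f](0)$, where $\chi_n$ acts on the first coordinate.

First take $G_r$ to be the identity. At $\tau=0$,
$$\partial_{\tau_i}\mathbb Ey_r^\eta=\varepsilon_r^{|\eta|}\,\partial_{\tau_i}\mathbb E(Qu^\eta)(y_{r-1})\quad(i<r),\qquad \partial_{\tau_r}\mathbb Ey_r^\eta=\varepsilon_r^{|\eta|-1}\big(\kappa(u^\eta)+O(|\varepsilon|)\big).$$
Expand the $g_l$ in Taylor series. The resulting series for $\Delta_r(g)$ converges locally uniformly in $\varepsilon$, because $y_r$ is bounded. Only sets of $r$ distinct nonzero multi-indices contribute, and the minimal sets carry the lowest power of $\varepsilon_r$.

Expand each determinant along its last row and apply (6) for $r-1$. This gives (6) for $r$, with a minimal form $\tilde\omega$ whose coefficient on a minimal set $S'$ is
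$$\big((\omega_{r-1}\circ Q)\wedge\kappa\big)(u^\eta:\eta\in S').$$

Column operations replace each $u^\eta$ here by $P_\eta$. This is possible because $S'$ contains all nonzero multi-indices of lower degree, and every row annihilates constants. By (5), the rows $\pi_{\eta'}Q$ with $|\eta'|<n$ vanish on the columns of degree $n$, and are triangular on the remaining columns.

For $|\eta|=n$, we have $\kappa(P_\eta)=\kappa_n$ if $\eta=ne_1$. Otherwise $\kappa(P_\eta)=0$, since $QP_i(0)=0$ for $i\ge1$. Evaluating the block triangular determinants gives
$$\tilde\omega=\kappa_n\sum_Sw_S\Big(\prod_{\eta\in S}d_\eta\Big)\,\pi_S\wedge\pi_{ne_1}.$$
Consequently,
$$\|\tilde\omega\|\ge j^{-Cnr}\|\omega_{r-1}\wedge\pi_{ne_1}\|.\tag{8}$$

*Choosing the matrix.* Put $n'=n(r)$ and $\pi[z]=\sum_{|\eta|=n'}z^\eta\pi_\eta$. The average of $\|\tilde\omega\wedge\pi[z]\|^2$ over the torus $|z_1|=\dots=|z_k|=1$ is
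$$\sum_{|\eta|=n'}\|\tilde\omega\wedge\pi_\eta\|^2\ge\|\tilde\omega\|^2,$$
because each minimal set omits a multi-index of degree $n'$. Choose $z$ attaining at least this average. By homogeneity we may take $z_1=1$.

Set $G_r=\mathrm{Id}-(z-e_1)e_1^{\mathsf T}$, so that $G_rz=e_1$. Then (6) holds with $\omega_r(g)=\tilde\omega(g\circ G_r)$, which is again minimal. Moreover, $\pi[z](g\circ G_r)=\pi_{n'e_1}g$. Substitution by $G_r^{-1}$ has norm at most $C^{n'}$ on polynomials of degree at most $n'$. Hence
$$\|\omega_r\wedge\pi_{n'e_1}\|\ge C^{-n'(r+1)}\|\tilde\omega\|.$$
Together with (8), this shows that one step loses at most a factor $\exp\{Cj^{1+1/k}\log j\}$, which proves (7).

*Conclusion.* There are at most $2^{Cj}$ minimal sets of size $j$. Choose the set $S$ on which the coefficient $w_S$ of $\omega_j$ is largest in modulus. Take the monomials $u^\eta$ with $\eta\in S$, and let $Q$ refer to the visible layer. By (5) and (7),
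$$|\omega_j(Qu^\eta:\eta\in S)|=|w_S|\prod_{\eta\in S}d_\eta\ge\exp\{-Cj^{2+1/k}\log j\}.$$
By (6) and Cauchy's inequality, $|\Delta_j(Qu^\eta:\eta\in S)|$ is at least this large at some point with all $|\varepsilon_i|=1$.

Each $\partial_{\tau_r}$ is a combination of $k$ coordinate derivatives in layer $r$, with coefficients of modulus at most one. Expanding the determinant into $k^j$ terms and keeping the largest proves the lemma. ∎

### C.3 From one point to typical parameters

**Lemma C.3.** *Fix $0<\epsilon<1$. Let $\theta$ consist of $p\le j^2$ independent weights and biases drawn from their priors, and let $1\le A\le j^4$. Suppose that $J$ is entire on $\mathbb C^p$, that $|J|\le e^A$ on the polydisc of radius $j^\epsilon$, and that $|J|\ge e^{-A}$ somewhere in the closed unit polydisc. Then*
$$\mathbb P\big(|J(\theta)|\ge e^{-C_\epsilon A}\big)\ge1-C_\epsilon/j.$$

*Proof.* We may assume that $j$ is large. Constants in this proof may depend on $\epsilon$. Put $\rho=j^{\epsilon/2}$.

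Suppose that $f$ is entire in one variable, with $|f|\le e^{A'}$ on $|z|\le\rho$ and $|f(z_0)|\ge e^{-A'}$, where $|z_0|\le1$ and $1\le A'\le j^5$. We claim that
$$|f|\ge e^{-CA'}\text{ on }[-2,2],\text{ outside a set of length }j^{-4}.\tag{9}$$

Let $a_1,\dots,a_n$ be the zeros of $f$ in $|z|\le4$, with multiplicity, and put
$$B(z)=\prod_i\frac{\rho(z-a_i)}{\rho^2-\bar a_iz}.$$
The maximum principle gives $|f/B|\le e^{A'}$ on $|z|\le\rho$. For $|z|\le2$, the $i$th factor has modulus between $|z-a_i|/(2\rho)$ and $\rho^{-1/2}$. Evaluating at $z_0$ gives $n\log\rho\le4A'$.

The function $A'-\log|f/B|$ is nonnegative and harmonic on $|z|<4$, and is at most $2A'$ at $z_0$. By Harnack's inequality, it is at most $CA'$ on $|z|\le2$. Outside a real set of length $j^{-4}$, all the distances $|z-a_i|$ are at least $j^{-9}/2$. There $|B|\ge j^{-Cn}\ge e^{-CA'}$, which proves (9).

Write the given point of the unit polydisc as $\theta_1+i\theta_2$, with $\theta_1,\theta_2$ real. Applying (9) to $J(\theta_1+z\theta_2)$ gives a real point $\theta^\circ$ with $\|\theta^\circ\|_\infty\le3$ and $|J(\theta^\circ)|\ge e^{-CA}$.

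With probability $1-O(1/j)$, we have $\|\theta\|_\infty\le\log j$. On this event, apply (9) to $J(\theta_z)$, where $\theta_z=\theta^\circ+z(\theta-\theta^\circ)$. If $z$ is independent and uniform on $[1,1+j^{-3}]$, it follows that $|J(\theta_z)|\ge e^{-CA}$ with probability $1-O(1/j)$. For each such $z$, the Gaussian vectors $\theta_z$ and $\theta$ are within $Cpj^{-3}\le C/j$ in total variation. ∎

Now draw $\Omega$ from $\Pi_M$, and let $j\le M$ be large. Let $\theta$ collect the biases and incoming weights of layers $0,\dots,j$. Let $\mathcal E$ be the event that layers $0,\dots,j+1$ have width at most $2\log j$ and precisions in $[j^{-C_0},C_0\log j]$. By Lemma A.1 and the gamma tails, a suitable $C_0$ gives $\mathbb P(\mathcal E)\ge1-C/j$.

Condition on everything except $\theta$. On $\mathcal E$, inequality (3) gives, for $|f|\le1$,
$$|\mathbb E_\theta f(u^{(0)})|\le\exp\{Cj(\log j)^4\|\theta\|_\infty^2\}.\tag{10}$$

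Setting coordinates of $\theta$ to zero isolates the network of Lemma C.2. In the fully connected case, remove the inputs to layer $j$. In the cascade, keep one directed path from layer $j$ to a visible unit. Such a path exists because $D\ge j$ and every hidden unit has a child.

Select coordinates $t=(t_1,\dots,t_j)$ and monomials as in that lemma, using only the graph and the precisions. Off $\mathcal E$, select them by any fixed rule. Let $F$ be the vector of the selected moments, and put $J(\theta)=\det(\partial F/\partial t)$.

By (10) and Cauchy's inequality, $\log|J|\le Cj^{2+2/(3k)}(\log j)^4$ on the polydisc of radius $j^{1/(3k)}$. Lemmas C.2 and C.3 therefore show that the event
$$\mathcal R=\mathcal E\cap\{\|\theta\|_\infty\le\log j\}\cap\big\{|J(\theta)|\ge e^{-A_j}\big\},\qquad A_j=Cj^{2+1/k}\log j,$$
has probability at least $1-C/j$.

### C.4 A small-ball estimate

Let $\mathcal H$ record all of $\Omega$ except the values of the selected coordinates $t$.

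**Lemma C.4.** *There are constants $j_0,c_0>0$ such that, for large $N$, for $j_0\le j\le\min\{M,c_0\ell_N\}$, and for every $\mathcal H$-measurable vector $w\in\mathbb R^j$,*
$$\mathbb P\big(\mathcal R,\ \|F-w\|_\infty\le N^{-1/4}\mid\mathcal H\big)\le N^{-j/5}.$$

*Proof.* Choose $c_0\le1$ small enough that $A_j\le\frac1{100}j\log N$. We may assume that $\mathcal E$ holds and that the unselected coordinates of $\theta$ have absolute value at most $\log j$.

Let $\tilde F$ be the Taylor polynomial of $t\mapsto F(t)$ at zero, of total degree $q=\lceil(\log N)^3\rceil$. By (10), $\|F\|_\infty\le e^{(\log N)^2}$ on the polydisc of radius $8\log j$. The homogeneous part of degree $i$ is thus at most $4^{-i}e^{(\log N)^2}$ on the polydisc of radius $2\log j$. It follows that $F-\tilde F$ and its first derivatives are bounded by $e^{-q}$ on the real cube $\|t\|_\infty\le\log j$.

By (2), the first derivatives of $F$ are bounded by $j$ on this cube. The two Jacobian determinants therefore differ by at most $j^{Cj}e^{-q}$. On the event in the lemma, we conclude that
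$$|\det\partial_t\tilde F|\ge\tfrac12e^{-A_j},\qquad \|\tilde F-w\|_\infty\le2N^{-1/4}.$$

By Bézout's theorem, each point has at most $q^j$ preimages under $\tilde F$ with nonsingular derivative. The area formula then bounds the volume of the relevant set of $t$ by $2e^{A_j}q^j(4N^{-1/4})^j$. The conditional density of $t$ is at most $C^j$. The product of these bounds is at most $N^{-j/5}$ for large $N$. ∎

### C.5 Completion of the proofs

For the two theorems, take $j=\lfloor\min\{M,c_0\ell_N\}\rfloor$, so that $j\ge cL$ for large $N$. Increase $j_0$ so that $\mathbb P(\mathcal R)\ge3/4$ whenever $j\ge j_0$.

*The lower bound in Theorem 3.1.* Suppose $j\ge j_0$, and let $\hat F$ be the empirical version of $F$. By Hoeffding's inequality, the event
$$\mathcal R\cap\{\|F-\hat F\|_\infty\le N^{-1/4}\}$$
has probability at least $1/2$. If $t$ and the data were conditionally independent given $\mathcal H$, Lemma C.4 would bound its probability by $N^{-j/5}$. The data processing inequality for relative entropy gives
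$$I_{M,N}\ge I(t;\text{data}\mid\mathcal H)\ge\tfrac1{10}j\log N-\log2.$$

If $j<j_0$ and $N$ is large, then $M<j_0$, and it suffices to prove $I_{M,N}\ge c\log N$. Given all other parameters, the bias of a visible unit is a location parameter for $x_v$. By Chebyshev's inequality, the sample mean determines it to within $N^{-1/4}$ with probability at least $1/2$. An independent guess succeeds with probability at most $CN^{-1/4}$. The same data processing argument completes the proof. ∎

*Theorem 3.2(b).* For $s\le\log N$, there are at most $(Cs)^{Cs}$ layered graphs of size at most $s$. By (2), the visible densities of moderate networks on these graphs have a $1/N$-net in $L^1$ with at most $N^{Cs}$ points.

Suppose that one of these networks matches the selected moments of $\Omega$ to within $N^{-1/3}$. These moments have degree at most $j\le\log N$. Then $F$ is within $N^{-1/4}$ of the moment vector of a net point. For $j\ge j_0$, Lemma C.4 bounds the probability of this event by
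$$C/j+N^{Cs-j/5}.$$
Take $s=cj$ with $c$ small. The bound is at most $\delta/2$ once $j$ exceeds a constant $j_\delta$.

For smaller $j$ and large $N$, we have $L=M\le j_\delta$. Taking $c_\delta<1/j_\delta$ makes the assertion vacuous in this case. Together with Section B.3, this proves Theorem 3.2. ∎

*Proposition 3.3.* We may assume that $j$ is large. Work on $\mathcal E$, and fix a directed path from layer $j$ to a visible unit. Let $J(\theta)$ now be the mean of that unit minus its mean after the deletion.

Give the top unit of the path bias one, give the path weights $w_1,\dots,w_j$, and set all other coordinates of $\theta$ to zero. The mean after deletion does not involve the top weight. The coefficient of $w_1\cdots w_j$ in $J$ is therefore
$$\mathbb E\sigma(1+\nu_j^{-1/2}\xi)\prod_{m<j}\mathbb E\sigma'(\nu_m^{-1/2}\xi)\ge j^{-Cj},$$
where $\xi$ is standard Gaussian and $\nu_m$ is the precision of the path unit in layer $m$. By Cauchy's inequality, $|J|\ge j^{-Cj}$ somewhere in the closed unit polydisc.

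By (10), Lemma C.3 applies with radius $j^{\epsilon/4}$ and $A=j^{1+3\epsilon/4}$. Hence $|J(\theta)|\ge e^{-C_\epsilon A}\ge\exp(-j^{1+\epsilon})$ with probability at least $1-C_\epsilon/j$. ∎
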